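# SHARP PERFORMANCE-LOSS BOUNDS FOR MENTOR-BASELINE IMPLICIT IMITATION LEARNING: A SQUARE-ROOT HORIZON LAW UNDER REPLAY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Mentor-Baseline Implicit Imitation Learning (MB-I2L), a learning agent (observer) raises its Bellman targets toward baselines computed from one trajectory of another agent (mentor). We study the return that is lost when these baselines exceed the observer's optimal value by at most $\varepsilon$. The existing guarantee can be of order $\varepsilon H$, where $H=1/(1-\gamma)$ is the effective horizon. Under the same assumptions, we prove a bound that is never larger and can be smaller by a factor of order $H$. When baselines are weighted as in replay, the replay data cover the greedy policy with coefficient $C$, and the mentor trajectory has $T$ states, we show that the worst-case loss is $\Theta(\varepsilon\min\{H,\sqrt{C(T-1)H}\})$. For $T=2$, we also determine the leading constant, which is $1/\sqrt2$. If the critic additionally observes the current mentor index, the worst-case loss is exactly $\varepsilon\sum_{k=1}^{T-1}\gamma^k$, with no coverage condition. The upper bounds extend to the entropy-regularized objective, and the replay bound extends to sampled, clipped targets in deterministic environments.

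## 1 INTRODUCTION

In sparse-reward reinforcement learning (RL), the experience of another agent can indicate which states are valuable before the learner has seen any reward. Implicit imitation (Price & Boutilier, 2003) uses such experience inside the learner's own value updates. MB-I2L (Anonymous, 2026) does so with a single action-free trajectory. It assigns the mentor's return-to-go to corresponding observer states and propagates it backward along *bridges*, the trajectory segments over which the observer advances to a later mentor state.

A mentor with a different body may promise more than the observer can achieve. The main theorem of Anonymous (2026) bounds the resulting loss by summing the propagated overestimate over every step of the greedy policy. An error at the end of a bridge is thus charged once for each step of that bridge. The bound can be of order $\varepsilon H$ even when there is only one bridge and the data are on-policy.

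We therefore ask how often an error can actually be paid. Once an increment has entered the critic, the ordinary Bellman backup carries it to earlier states, and less remains to be injected there. The difficulty is that one state can lie on many bridges, each with a small weight, so an individual error may be absorbed very slowly. We show that the *squared* increments nevertheless have a budget in which each bridge is charged only once. Our contributions are as follows.

- We strengthen the main theorem of MB-I2L without changing its operator or assumptions (Theorem 1). Under replay with coverage, the dependence on the horizon improves from $H$ to $\sqrt H$ (Corollary 1). Appending the mentor index to the state removes this dependence (Corollary 2).
- We prove a lower bound that matches the replay bound jointly in the horizon, the mentor length, and the coverage coefficient, and matches its leading constant for one bridge (Theorem 2). It also shows that the order $\varepsilon H$ cannot be improved for the original operator without some further condition.

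## 2 Preliminaries

### 2.1 Observer Process and Mentor Data

We use the setting of Anonymous (2026), omitting the observer superscript. The observer is a Markov decision process (MDP) $(\mathcal S,\mathcal A,R,P,\gamma)$ with standard Borel spaces, bounded rewards, and an absorbing zero-reward terminal state $s_\perp$. As in that work, we assume that the Bellman optimality operator $\mathcal T^\star$ preserves bounded measurable functions and that measurable optimal and greedy policies exist. Policies are stationary and Markov unless stated otherwise. We fix an arbitrary initial state $s_0$ and write

$$H:=\frac1{1-\gamma},\qquad \mathrm{Loss}(\pi):=V^\star(s_0)-V^\pi(s_0).$$

The mentor trajectory has indices $\mathcal M=\{0,\dots,T-1\}$ and rewards $r^M_m$. The correspondence between the agents enters only through a measurable map $\iota:\mathcal S\to\mathcal M\cup\{-1\}$. Here, $\iota(s)$ is the index of the mentor state assigned to $s$, and $\iota(s)=-1$ if $s$ is unassigned or terminal. For $\iota(s)\ge0$, the state baseline and the state value gap are

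$$b_{\rm V}(s):=\sum_{l=0}^{T-1-\iota(s)}\gamma^l r^M_{\iota(s)+l},\qquad \Gamma(s):=b_{\rm V}(s)-V^\star(s).$$

Both are zero at $s_\perp$. With $x_+:=\max\{x,0\}$, we set $\varepsilon:=\sup\Gamma_+$.

### 2.2 Bridges and Baseline Injection

A bridge with index $m$ ends on entering $B(m):=\{s:\iota(s)>m\}\cup\{s_\perp\}$, and a nonterminal endpoint starts the next bridge. The index of the bridge in progress at time $t$ is therefore $M_t:=\max_{u\le t}\iota(S_u)$, where $-1$ means that no bridge has started. Let $\sigma_1<\sigma_2<\cdots$ be the times $t\ge1$ at which $M_t>M_{t-1}\ge0$. These are the completion times of bridges with nonterminal endpoints, and there are at most $T-1$ of them.

Fix a behavior policy $\pi_{\rm b}$ and let $\tau:=\inf\{t\ge1:S_t\in B(m)\}$. The action baseline and the propagated value gap are

$$b(s,a,m):=\mathbb E_{\pi_{\rm b}}\Big[\sum_{t<\tau}\gamma^tR(S_t,A_t)+\gamma^\tau b_{\rm V}(S_\tau)\,\Big|\,S_0=s,A_0=a\Big],$$

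$$\Gamma_{\rm Q}(s,a,m):=\mathbb E_{\pi_{\rm b}}\big[\gamma^\tau\Gamma(S_\tau)\mid S_0=s,A_0=a\big],$$

where the endpoint terms vanish if $\tau=\infty$. Given a sub-probability kernel $\nu(m\mid s)$ on $\mathcal M$, the baseline-injection operator is

$$(\mathcal T^{\rm BI}_\nu Q)(s,a):=(\mathcal T^\star Q)(s,a)+\sum_m\nu(m\mid s)\big(b(s,a,m)-(\mathcal T^\star Q)(s,a)\big)_+.\tag{1}$$

For a policy $\pi$, let $\omega^\pi:=\sum_t\gamma^t\Pr_\pi((S_t,A_t)\in\cdot\,,\ S_t\ne s_\perp)$ be its discounted occupancy from $s_0$, which has mass at most $H$. On $\mathcal X:=(\mathcal S\setminus\{s_\perp\})\times\mathcal A\times\mathcal M$, define $\lambda^\pi(ds,da,m):=\omega^\pi(ds,da)\,\nu(m\mid s)$.

Theorem 1 of Anonymous (2026) states that $\mathcal T^{\rm BI}_\nu$ has a unique bounded fixed point $Q$, and that every greedy policy $\pi^\dagger$ of $Q$ satisfies

$$\mathrm{Loss}(\pi^\dagger)\le\int(\Gamma_{\rm Q})_+\,d\lambda^{\pi^\dagger}.\tag{2}$$

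The right-hand side is at most $\varepsilon H$. We keep the symbols $Q$ and $\pi^\dagger$ and write $V(s):=\sup_aQ(s,a)$.

## 3 Performance Loss under Baseline Injection

In this section, we first define two objects that record how optimism is absorbed along a bridge. We then state the main bound and specialize it to replay and to a critic that observes the bridge index. Proofs are given in Appendix B.

### 3.1 Attenuated Gaps and Bridge Flows

**Attenuated value gap.** We split one discounted transition into the part that ends the bridge and the part that continues it:

$$(Jf)(s,a,m):=\gamma\int_{B(m)}f(s')\,P(ds'\mid s,a),$$

$$(Gf)(s,a,m):=\gamma\int_{\mathcal S\setminus B(m)}\int_{\mathcal A} f(s',a',m)\,\pi_{\rm b}(da'\mid s')\,P(ds'\mid s,a).$$

The propagated gap solves $\Gamma_{\rm Q}=J\Gamma+G\Gamma_{\rm Q}$. Viewing $\nu$ as a function on $\mathcal X$, we define the *attenuated value gap* as the unique bounded solution (Appendix A.1) of

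$$\bar\Gamma=J\Gamma+G(\bar\Gamma-\nu\bar\Gamma_+).\tag{3}$$

The subtracted term removes the share of the gap that is injected at the next step.

**Bridge flows.** A *bridge flow* is a finite nonnegative measure $\mu$ on $\mathcal X$ such that $\int Gf\,d\mu\le\int f\,d\mu$ for every bounded measurable $f\ge0$. Nonnegative multiples of bridge flows are bridge flows, and so is the zero measure. The *endpoint budgets* of $\mu$ are

$$F_q(\mu):=\int J(\Gamma_+^q)\,d\mu,\qquad q\in\{1,2\}.$$

Only transitions that complete a bridge contribute to them.

**Replay kernels.** The main example comes from sampling the trajectory of $\pi_{\rm b}$ with weight $\beta^t$ at time $t$, where $\beta\in[\gamma,1]$. The case $\beta=1$ is uniform replay, for which we assume a finite expected episode length. Define

$$\omega_\beta:=\sum_t\beta^t\Pr_{\pi_{\rm b}}\big((S_t,A_t)\in\cdot\,,\ S_t\ne s_\perp\big),\qquad \mu_\beta:=\sum_t\beta^t\Pr_{\pi_{\rm b}}\big((S_t,A_t,M_t)\in\cdot\cap\mathcal X\big).$$

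The *replay kernel* $\nu_\beta(m\mid s)$ is any version of the conditional probability of the index $m$ given the state $s$ under this sampling. It is an instance of the replay construction in Appendix A.3 of Anonymous (2026). Our Appendix A.2 shows that $\mu_\beta$ is a bridge flow with

$$F_q(\mu_\beta)=\mathbb E_{\pi_{\rm b}}\sum_k\gamma\beta^{\sigma_k-1}\Gamma_+(S_{\sigma_k})^q\le N\varepsilon^q,\qquad N:=\mathbb E_{\pi_{\rm b}}\sum_k\gamma\beta^{\sigma_k-1}\le T-1.\tag{4}$$

Thus, $N$ is a weighted count of completed bridges.

### 3.2 Performance-Loss Bounds

**General bound.** For $x,y\ge0$, let $\Psi(x,y)$ be the unique $r\ge0$ satisfying $r^2+(r-x)_+^2=y$. This function is nondecreasing in both arguments, and (Appendix A.3)

$$\Psi(x,y)\le\min\big\{\sqrt y,\ \sqrt{y/2}+x/2\big\}.\tag{5}$$

We write $(\lambda-\mu)^+$ for the positive part of the signed measure $\lambda-\mu$.

**Theorem 1 (Performance loss in terms of endpoint budgets).** *For every behavior policy $\pi_{\rm b}$, sub-probability kernel $\nu$, initial state $s_0$, and greedy policy $\pi^\dagger$,*

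$$\mathrm{Loss}(\pi^\dagger)\le\inf_{\mu}\Big\{\int\bar\Gamma_+\,d(\lambda^{\pi^\dagger}-\mu)^++\Psi\big(F_1(\mu),\,HF_2(\mu)\big)\Big\},\tag{6}$$

*where the infimum is over bridge flows. Moreover, $\bar\Gamma\le\Gamma_{\rm Q}$ pointwise.*

The choice $\mu=0$ already implies Eq. (2), and it can improve that bound by a factor of $\lfloor H\rfloor$ (Section 5.2). For general $\mu$, only the occupancy that $\mu$ fails to cover is charged at each step. The covered part is charged through the endpoint budgets. Choosing a multiple of the replay measure gives the following result.

**Corollary 1 (Square-root horizon law under replay).** *Let $\nu=\nu_\beta$.*

*(a) If $\omega^{\pi^\dagger}\le C\omega_\beta$, then*

$$\mathrm{Loss}(\pi^\dagger)\le\varepsilon\min\Big\{\sqrt{CNH},\ \sqrt{CNH/2}+CN/2\Big\}\le\varepsilon\sqrt{C(T-1)H}.\tag{7}$$

*(b) With no coverage condition, the behavior policy satisfies*

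$$\mathrm{Loss}(\pi_{\rm b})\le\varepsilon\min\Big\{\sqrt{NH},\ \sqrt{NH/2}+N/2\Big\}+\int\big(V(s)-Q(s,a)\big)\,\omega^{\pi_{\rm b}}(ds,da).$$

The last term measures how far the actor is from being greedy. If $\pi_{\rm b}=\pi^\dagger$, it vanishes, and part (a) holds with $C=1$. Such a self-consistent policy exists in every finite MDP (Appendix C.1).

**Observing the bridge index.** The factor $\sqrt H$ arises because visits to one state with different bridge indices share an action value. It disappears if these visits are kept apart.

**Corollary 2 (Horizon-free loss for an index-aware critic).** *Apply MB-I2L to the MDP whose nonterminal state is $(S_t,M_t)$, with $\iota(s,k):=\iota(s)$ and $\nu(m\mid s,k):=\mathbf 1\{m=k\}$. For every behavior policy,*

$$\mathrm{Loss}(\pi^\dagger)\le\mathbb E_{\pi^\dagger}\sum_k\gamma^{\sigma_k}\Gamma_+(S_{\sigma_k})\le\varepsilon\sum_{k=1}^{T-1}\gamma^k.\tag{8}$$

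*For all $\gamma$, $T$, and $\varepsilon$, some instance and some greedy policy attain equality throughout.*

**Interpretation for long mentor trajectories.** Corollary 1 remains informative when $T>H$. If $\beta=\gamma$ and every bridge takes at least $\ell$ steps, then $N\le\gamma^\ell/(1-\gamma^\ell)\le H/\ell$. The loss is then at most $\varepsilon H\sqrt{C/\ell}$. Long bridges occur when the observer is slower than the mentor, which is also a basic source of optimism in goal-reaching tasks.

## 4 Related Work

**Baseline injection and lower-bound targets.** The closest work is Anonymous (2026), to which the operator, the value gaps, and the reduction of loss to cumulative increments (our Lemma 1) are due. To our knowledge, it contains the only earlier performance bounds for this operator. Optimality tightening (He et al., 2017), self-imitation (Oh et al., 2018), and Monte Carlo augmented targets (Wilcox et al., 2022) also raise values toward multi-step returns. Tang (2020) analyzes a related operator whose fixed point stays below the optimal value, and Abraham et al. (2026) bound the false penalties produced by sampled multi-step inequalities. We study external baselines that are systematically too high.

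**Planning with inaccurate values.** Acting greedily on a value estimate with error $\varepsilon$ loses $O(\varepsilon H)$ (Singh & Yee, 1994), and this order is attained (Sun et al., 2018, Theorem 3.1). Sun et al. (2018) reduce the loss by multi-step lookahead, while Cheng et al. (2021) analyze blending a heuristic into the backup with a fixed weight. Corollary 2 is in the spirit of lookahead bounds, since it pays once per block of steps. Theorem 2 below shows that such a guarantee is false for the original operator under replay.

**Coverage and quadratic budgets.** The coefficient $C$ is a concentrability coefficient in the tradition of Munos (2007). Splitting an occupancy into covered and uncovered parts follows Xie et al. (2021), and bridge flows are what potential theory calls excessive measures. Telescoping squares and then applying the Cauchy–Schwarz inequality is familiar from total-variance arguments (Azar et al., 2013). Here we apply that pattern to a bias, using budgets derived from the structure of Eq. (1) (Lemmas 2 and 3).

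## 5 Sharpness

We use explicit finite MDPs to answer three questions.

- **Q1.** Is the square-root law optimal?
- **Q2.** How far can Eq. (2) be from the new bound?
- **Q3.** Can the coverage condition be dropped?

### 5.1 Setup

Let $W(\gamma,T,C)$ be the supremum of $\mathrm{Loss}(\pi^\dagger)/\varepsilon$ over all instances with discount $\gamma$, mentor length $T$, kernel $\nu=\nu_\gamma$, coverage $\omega^{\pi^\dagger}\le C\omega_\gamma$, and $\varepsilon>0$.

Our hard instance is a loop of $T-1$ corridors, from which the observer should exit immediately. Only the first lap advances the mentor index. The critic cannot tell the laps apart, so it expects the mentor's optimistic reward on every lap.

### 5.2 Main Results

**Theorem 2 (Worst-case loss under replay).** *For all $\gamma\in[1/2,1)$, $T\ge2$, and $C\ge1$,*

$$\frac1{32}\min\big\{H,\sqrt{C(T-1)H}\big\}\le W(\gamma,T,C)\le\min\big\{H,\sqrt{C(T-1)H}\big\}.\tag{9}$$

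*Furthermore, as $H/C\to\infty$,*

$$W(\gamma,2,C)=(1+o(1))\sqrt{CH/2}.\tag{10}$$

*The lower bounds hold in finite MDPs with two actions and a unique greedy action at each nonterminal state. For $C=1$, these instances have $\pi_{\rm b}=\pi^\dagger$.*

Regarding Q1, Theorem 2 shows that neither the rate nor the leading constant in Eq. (7) can be improved in general.

Regarding Q2, let $\gamma\ge1/2$ and $\ell=\lfloor H\rfloor$. Consider the one-action, zero-reward path $0\to1\to\dots\to\ell\to s_\perp$. Set $\iota(0)=0$ and $\iota(\ell)=1$, leave the other states unassigned, and let $b_{\rm V}(0)=b_{\rm V}(\ell)=\varepsilon$. The replay kernel has $\nu(0\mid i)=1$ for $i<\ell$. The propagated gap at such a state is $\gamma^{\ell-i}\varepsilon$, so Eq. (2) gives $\ell\gamma^\ell\varepsilon\ge\varepsilon H/8$. The attenuated gap is $\gamma\varepsilon$ at $\ell-1$ and zero earlier, so Eq. (6) gives at most $\gamma^\ell\varepsilon$.

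Regarding Q3, taking $C\ge H$ in Eq. (9) gives an actual loss of order $\varepsilon H$ with a single bridge. Table 1 collects the three regimes.

**Table 1:** Worst cases for $\gamma\ge1/2$ and $T\ge2$.

| Kernel | Bound in Eq. (2) | Actual loss |
|---|---|---|
| Arbitrary | $\Theta(\varepsilon H)$ | $\Theta(\varepsilon H)$ |
| Replay with coverage $C$ | $\Theta(\varepsilon H)$ | $\Theta\big(\varepsilon\min\{H,\sqrt{C(T-1)H}\}\big)$ |
| Index-aware critic | $\Theta(\varepsilon H)$ | $\varepsilon\sum_{k=1}^{T-1}\gamma^k$ |

## 6 Conclusion

In this work, we strengthened the performance-loss theorem of MB-I2L by accounting for the optimism that the critic has already absorbed. For fixed mentor length and coverage, the worst-case loss under replay grows as the square root of the effective horizon. This remaining growth comes from merging visits with different bridge indices, and it disappears when the critic observes the index.

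## REPRODUCIBILITY

All results are analytical. The assumptions appear in Section 2, and the proofs of the main-text results appear in Appendices A and B. Appendices C–E contain refinements and extensions, and Appendix F states the limitations.

## REFERENCES

A. A. Abraham, L. X. Shi, and C. Finn. Long-horizon Q-learning: Accurate value learning via n-step inequalities. arXiv:2605.05812, 2026.

Anonymous. Mentor-baseline implicit imitation learning: Guiding reinforcement learning with a single action-free mentor trajectory. Submitted to *ICLR 2027*, 2026.

M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91:325–349, 2013.

C.-A. Cheng, A. Kolobov, and A. Swaminathan. Heuristic-guided reinforcement learning. In *NeurIPS*, 2021.

D. P. de Farias and B. Van Roy. On the existence of fixed points for approximate value iteration and temporal-difference learning. *Journal of Optimization Theory and Applications*, 105:589–608, 2000.

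F. S. He, Y. Liu, A. G. Schwing, and J. Peng. Learning to play in a day: Faster deep reinforcement learning by optimality tightening. In *ICLR*, 2017.

S. Kakutani. A generalization of Brouwer's fixed point theorem. *Duke Mathematical Journal*, 8:457–459, 1941.

R. Munos. Performance bounds in $L_p$-norm for approximate value iteration. *SIAM Journal on Control and Optimization*, 46:541–561, 2007.

J. Oh, Y. Guo, S. Singh, and H. Lee. Self-imitation learning. In *ICML*, 2018.

B. Price and C. Boutilier. Accelerating reinforcement learning through implicit imitation. *Journal of Artificial Intelligence Research*, 19:569–629, 2003.

S. P. Singh and R. C. Yee. An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 16:227–233, 1994.

W. Sun, J. A. Bagnell, and B. Boots. Truncated horizon policy search: Combining reinforcement learning and imitation learning. In *ICLR*, 2018.

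Y. Tang. Self-imitation learning via generalized lower bound Q-learning. In *NeurIPS*, 2020.

A. Wilcox, A. Balakrishna, J. Dedieu, W. Benslimane, D. S. Brown, and K. Goldberg. Monte Carlo augmented actor-critic for sparse reward deep reinforcement learning from suboptimal demonstrations. In *NeurIPS*, 2022.

T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, and A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. In *NeurIPS*, 2021.

## A Notation and Technical Preliminaries

Functions of $s$ or of $(s,a)$ are regarded as functions on $\mathcal X$ when needed.

### A.1 The Attenuated Gap

Conditioning on the first transition gives

$$b=R+Jb_{\rm V}+Gb,\qquad \Gamma_{\rm Q}=J\Gamma+G\Gamma_{\rm Q}.\tag{11}$$

Let $\mathcal Uf:=J\Gamma+G(f-\nu f_+)$. Since $0\le\nu\le1$, the map $x\mapsto x-\nu x_+$ is nondecreasing and 1-Lipschitz. Hence $\mathcal U$ is a monotone $\gamma$-contraction on bounded measurable functions, with a unique fixed point $\bar\Gamma$. Iterating $\mathcal U$ shows that

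$$f\le\mathcal Uf\ \Rightarrow\ f\le\bar\Gamma,\qquad f\ge\mathcal Uf\ \Rightarrow\ f\ge\bar\Gamma.\tag{12}$$

By Eq. (11), $\Gamma_{\rm Q}\ge\mathcal U\Gamma_{\rm Q}$. Therefore, $\bar\Gamma\le\Gamma_{\rm Q}$.

### A.2 Replay Measures

Under $\pi_{\rm b}$, the action $A_t$ is conditionally independent of $M_t$ given $S_t$. Thus,

$$\mu_\beta(ds,da,m)=\omega_\beta(ds,da)\,\nu_\beta(m\mid s).\tag{13}$$

Write $X_t=(S_t,A_t,M_t)$. If $X_t\in\mathcal X$ and $S_{t+1}\notin B(M_t)$, then $M_{t+1}=M_t$ and $X_{t+1}\in\mathcal X$. For $f\ge0$, the Markov property and $\gamma\le\beta$ give

$$\int Gf\,d\mu_\beta=\sum_t\gamma\beta^t\,\mathbb E\big[f(X_{t+1});\ X_t\in\mathcal X,\ S_{t+1}\notin B(M_t)\big]\le\int f\,d\mu_\beta.$$

So $\mu_\beta$ is a bridge flow. Likewise,

$$F_q(\mu_\beta)=\sum_t\gamma\beta^t\,\mathbb E\big[\Gamma_+(S_{t+1})^q;\ X_t\in\mathcal X,\ S_{t+1}\in B(M_t)\big].$$

Terminal endpoints contribute zero, and the remaining times $t+1$ are exactly the $\sigma_k$. This proves Eq. (4).

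### A.3 The Function $\Psi$

The expression $r^2+(r-x)_+^2$ is continuous and strictly increasing in $r\ge0$ and nonincreasing in $x$. Hence $\Psi$ is well defined and monotone. Let $r=\Psi(x,y)$, so that $r\le\sqrt y$. If $r\ge x$, then $y=r^2+(r-x)^2\ge(2r-x)^2/2$. If $r<x$, then $2r\le x+\sqrt y$. In both cases $r\le x/2+\sqrt{y/2}$, which proves Eq. (5).

## B Proofs

### B.1 Proof of Theorem 1

We first establish three lemmas. Define the excess of a baseline over the Bellman target, its positive part, and the increment by

$$D:=b-\mathcal T^\star Q,\qquad Y:=D_+,\qquad \zeta(s,a):=\sum_m\nu(m\mid s)Y(s,a,m).$$

Then $Q=\mathcal T^\star Q+\zeta$ with $\zeta\ge0$. Iterating $Q\ge\mathcal T^\star Q$ gives $Q\ge Q^\star$, and hence $V\ge V^\star$. At $s_\perp$, we have $b=0\le\mathcal T^\star Q$. Thus $\zeta(s_\perp,\cdot)=0$ and $V(s_\perp)=\gamma V(s_\perp)=0$.

The first lemma is the argument of Anonymous (2026, Appendix B.1), written for a policy that need not be greedy.

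**Lemma 1 (Loss and cumulative increments).** *For every policy $\pi$, $\mathrm{Loss}(\pi)\le\int(\zeta+V-Q)\,d\omega^\pi$. In particular, $\mathrm{Loss}(\pi^\dagger)\le\int\zeta\,d\omega^{\pi^\dagger}$.*

*Proof.* For all $(s,a)$,

$$V(s)=R(s,a)+\big[\zeta(s,a)+V(s)-Q(s,a)\big]+\gamma\int V(s')\,P(ds'\mid s,a),$$

and the bracket vanishes at $s_\perp$. Averaging over $\pi$ and iterating gives $V(s_0)=V^\pi(s_0)+\int(\zeta+V-Q)\,d\omega^\pi$. The claim follows from $V^\star\le V$. □

The second lemma limits the total amount of excess that can be absorbed along a flow.

**Lemma 2 (Endpoint budgets).** *We have $Y\le\bar\Gamma_+$ on $\mathcal X$. For every bridge flow $\mu$ and $q\in\{1,2\}$,*

$$\int\big[Y^q-(Y-\zeta)_+^q\big]\,d\mu\le F_q(\mu).\tag{14}$$

*Proof.* Subtracting $\mathcal T^\star Q=R+JV+GV$ from the first identity in Eq. (11) gives $D=J(b_{\rm V}-V)+G(b-V)$. Use $V\ge V^\star$ in the first term and $V\ge Q=\mathcal T^\star Q+\zeta$ in the second. This yields

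$$D\le J\Gamma+G(D-\zeta).\tag{15}$$

Since $\zeta\ge\nu D_+$ pointwise, $D\le\mathcal UD$. Equation (12) then gives $D\le\bar\Gamma$, which proves the first claim.

Equation (15) also implies $Y\le J\Gamma_++G\big((Y-\zeta)_+\big)$. The right-hand side is the integral of a nonnegative function of $(s',a')$ against a measure of total mass $\gamma\le1$. Jensen's inequality therefore gives

$$Y^q\le J(\Gamma_+^q)+G\big((Y-\zeta)_+^q\big).$$

Integrate against $\mu$ and apply the defining inequality of a bridge flow to the last term. All integrals are finite, so rearranging proves Eq. (14). □

The third lemma converts the two budgets into a bound on cumulative increments.

**Lemma 3 (From budgets to increments).** *Let $\omega$ be a measure of mass at most $H$, and let $\kappa(de\mid x)$ be a sub-probability kernel. Let $Y(x,e)\ge0$ and $z(x)$ be bounded and measurable, with $0\le z\le\int Y\,d\kappa$. If*

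$$\iint\big[Y^q-(Y-z)_+^q\big]\,d\kappa\,d\omega\le f_q\qquad(q=1,2),$$

*then $\int z\,d\omega\le\Psi(f_1,Hf_2)$.*

*Proof.* Put $w:=\min\{Y,z\}$ and $u(x):=\int w\,d\kappa$, so that $0\le u\le z$. Since $Y-(Y-z)_+=w$, the first hypothesis says that $\int u\,d\omega\le f_1$.

Because $(Y-w)(z-w)=0$,

$$Y^2-(Y-z)_+^2=2Yw-w^2=2zY-2zw+w^2.$$

We have $\int Y\,d\kappa\ge z$. Since $\kappa$ has mass at most one, we also have $\int w^2\,d\kappa\ge u^2$. Hence,

$$\int\big[Y^2-(Y-z)_+^2\big]\,d\kappa\ge2z^2-2zu+u^2=z^2+(z-u)^2.$$

Let $Z:=\int z\,d\omega$. Then $\int(z-u)\,d\omega\ge(Z-f_1)_+$, and the Cauchy–Schwarz inequality gives

$$Z^2+(Z-f_1)_+^2\le H\int\big[z^2+(z-u)^2\big]\,d\omega\le Hf_2.$$

By the definition of $\Psi$, this is the claim. □

*Proof of Theorem 1.* Fix a policy $\pi$ and a bridge flow $\mu$. The measure $\lambda_1:=\lambda^\pi-(\lambda^\pi-\mu)^+$ is the minimum of $\lambda^\pi$ and $\mu$. Let $g:=d\lambda_1/d\lambda^\pi$, chosen with values in $[0,1]$, and set

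$$\kappa(m\mid s,a):=g(s,a,m)\,\nu(m\mid s),\qquad z(s,a):=\sum_m\kappa(m\mid s,a)Y(s,a,m).$$

Then $\lambda_1=\omega^\pi\otimes\kappa$ and $0\le z\le\zeta$. The quantity $Y^q-(Y-x)_+^q$ is nonnegative and nondecreasing in $x\ge0$. Since $\lambda_1\le\mu$, Lemma 2 gives

$$\int\big[Y^q-(Y-z)_+^q\big]\,d\lambda_1\le F_q(\mu).$$

Lemma 3 now yields $\int Y\,d\lambda_1=\int z\,d\omega^\pi\le\Psi(F_1(\mu),HF_2(\mu))$. On the rest of $\lambda^\pi$, we use $Y\le\bar\Gamma_+$. Therefore,

$$\int\zeta\,d\omega^\pi=\int Y\,d\lambda^\pi\le\int\bar\Gamma_+\,d(\lambda^\pi-\mu)^++\Psi\big(F_1(\mu),HF_2(\mu)\big).\tag{16}$$

Taking $\pi=\pi^\dagger$ and applying Lemma 1 proves Eq. (6). The inequality $\bar\Gamma\le\Gamma_{\rm Q}$ was shown in Appendix A.1. □

### B.2 Proof of Corollary 1

*Proof.* For part (a), Eq. (13) and the coverage condition give $\lambda^{\pi^\dagger}\le C\mu_\beta$. With $\mu=C\mu_\beta$, the integral in Eq. (6) vanishes. By Eq. (4), the loss is at most $\Psi(CN\varepsilon,CNH\varepsilon^2)$, and Eq. (5) gives the claim.

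For part (b), $\gamma\le\beta$ implies $\omega^{\pi_{\rm b}}\le\omega_\beta$, so $\lambda^{\pi_{\rm b}}\le\mu_\beta$. Apply Lemma 1 and Eq. (16) with $\pi=\pi_{\rm b}$ and $\mu=\mu_\beta$, followed by Eqs. (4) and (5). □

### B.3 Proof of Corollary 2

*Proof.* The augmented process starts at $(s_0,\iota(s_0))$ and moves from $(s,k)$ to $(s',\max\{k,\iota(s')\})$, or to $s_\perp$. The original $Q^\star$ solves its Bellman optimality equation, so $V^\star$ and $\Gamma$ are unchanged.

The measure $\lambda^{\pi^\dagger}$ is concentrated on triples of the form $((s,k),a,k)$. A transition that continues the bridge leads to another such triple. There $\nu=1$, and so $\bar\Gamma-\nu\bar\Gamma_+\le0$. Equation (3) thus gives $\bar\Gamma_+\le J\Gamma_+$ on these triples. By Theorem 1 with $\mu=0$,

$$\mathrm{Loss}(\pi^\dagger)\le\int J\Gamma_+\,d\lambda^{\pi^\dagger}=\mathbb E_{\pi^\dagger}\sum_k\gamma^{\sigma_k}\Gamma_+(S_{\sigma_k}).$$

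The sum has at most $T-1$ terms and $\sigma_k\ge k$, which proves Eq. (8).

For the examples in this paper, note that every assignment $\iota$ and every list of baseline values $g_0,\dots,g_{T-1}$ can be realized. Give mentor state $m$ the feature $m$, give observer state $s$ the feature $\iota(s)$, and use neighborhood radius $1/2$. Then set $r^M_m=g_m-\gamma g_{m+1}$, with $g_T=0$.

To attain equality, take states $0,\dots,T-1$ with $s_0=0$ and $\iota(i)=i$. Let $v_{T-1}=0$, $v_i=\gamma(v_{i+1}+\varepsilon)$, and $b_{\rm V}(i)=v_i+\varepsilon$. At $i<T-1$, the action *follow* moves to $i+1$ with reward zero, and *exit* terminates with reward $v_i$. At $T-1$, both actions terminate with reward zero. Then $V^\star(i)=v_i$ and $\Gamma(i)=\varepsilon$.

Backward induction on the reachable states $(i,i)$ shows that both actions have $Q$-value $v_i$, since $\max\{\gamma v_{i+1},\gamma(v_{i+1}+\varepsilon)\}=v_i$. Some greedy policy therefore follows at all these states. Its return is zero, and its loss is $v_0=\varepsilon\sum_{k=1}^{T-1}\gamma^k$. □

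### B.4 Proof of Theorem 2

*Proof.* The upper bound in Eq. (9) follows from Eqs. (2) and (7). For $T=2$, Eq. (7) gives $W\le\sqrt{CH/2}+C/2$, which is $(1+o(1))\sqrt{CH/2}$ as $H/C\to\infty$. We obtain both lower bounds from one family of instances.

**Construction.** Let $K=T-1$, let $n\ge1$ be an integer, and put $L=Kn$. Let $p$ be a probability distribution on $\{0,\dots,L-1\}$. Fix $\varepsilon>0$; the parameter $v>0$ is chosen below. The nonterminal states are $0,\dots,L$, with $s_0=0$. Set $\iota(kn)=k$ for $0\le k\le K$, and leave all other states unassigned.

- At $i<L$, *follow* moves to $i+1$ with reward $0$, and *exit* terminates with reward $v$.
- At $L$, *follow* moves to a state drawn from $p$ with reward $v/H$, and *exit* terminates with reward $0$.

The Bellman equation shows that $V^\star=v$ at every nonterminal state. Choose mentor rewards such that $b_{\rm V}=v+\varepsilon$ at every assigned state, so that $\Gamma=\varepsilon$ there.

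A lap from $L$ back to $L$ has mean discount and mean length

$$\varrho:=\sum_lp_l\gamma^{L+1-l},\qquad \bar\ell:=\sum_lp_l(L+1-l)\ge2.$$

Since $1-\gamma^j\ge j\gamma^{j-1}/H$ for integers $j\ge1$,

$$1-\varrho\ge\gamma^L\bar\ell/H.\tag{17}$$

Let $\pi_\theta$ follow at every $i<L$ and follow with probability $\theta$ at $L$. We take $\pi_{\rm b}=\pi_\theta$ with $1/\theta=\varrho+C(1-\varrho)$. Then $\theta\in(0,1]$, with $\theta=1$ when $C=1$.

**Occupancies.** Summing over laps gives

$$\omega^{\pi_\theta}(L,\text{follow})=\frac{\theta\gamma^L}{1-\theta\varrho},\qquad \omega^{\pi_\theta}(i,\text{follow})=\gamma^i+\frac{\theta\gamma^L}{1-\theta\varrho}\sum_{l\le i}p_l\gamma^{1+i-l}\quad(i<L).$$

The fraction equals $\gamma^L/(1-\varrho)$ for $\pi_1$ and $\gamma^L/(C(1-\varrho))$ for $\pi_{\rm b}$. Hence $\omega^{\pi_1}\le C\omega^{\pi_{\rm b}}=C\omega_\gamma$.

The first visit to $i<L$ has weight $\gamma^i$ and index $m_i:=\lfloor i/n\rfloor<K$. All later visits have index $K$. Therefore, $\nu_i:=\nu_\gamma(m_i\mid i)$ satisfies

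$$\frac1{\nu_i}=1+\frac{\sum_{l\le i}p_l\gamma^{L+1-l}}{C(1-\varrho)}.\tag{18}$$

Let $j_i:=n(m_i+1)-i\in\{1,\dots,n\}$ be the distance to the next bridge endpoint. Neither $\nu_i$ nor $j_i$ depends on $v$, so we may define

$$v:=\frac{\varepsilon H\gamma^n}{\max_{i<L}(1/\nu_i+j_i)}.\tag{19}$$

**The greedy policy.** For an exit action, the Bellman target and every baseline equal the immediate reward. Thus $Q(i,\text{exit})=v$ for $i<L$. Also, $Q(L,\text{exit})=0<v\le Q(L,\text{follow})$, because $Q\ge Q^\star$.

For $i<L$, we have $(\mathcal T^\star Q)(i,\text{follow})\ge\gamma v$ and $b(i,\text{follow},m_i)=\gamma^{j_i}(v+\varepsilon)$. Keeping only the index $m_i$ in Eq. (1) gives

$$\begin{aligned}Q(i,\text{follow})&\ge(1-\nu_i)\gamma v+\nu_i\gamma^{j_i}(v+\varepsilon)\\&\ge\gamma v+\nu_i\big(\gamma^n\varepsilon-(j_i-1)v/H\big)\\&\ge\gamma v+(1+\nu_i)v/H>v.\end{aligned}$$

The second line uses $\gamma-\gamma^{j}\le(j-1)/H$, and the third uses Eq. (19). Hence $\pi^\dagger=\pi_1$ at all nonterminal states.

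This policy receives reward only at $L$. By Eq. (17), its return is $(v/H)\gamma^L/(1-\varrho)\le v/\bar\ell$. Consequently,

$$\mathrm{Loss}(\pi^\dagger)\ge v\,(1-1/\bar\ell).\tag{20}$$

**The lower bound in Eq. (9).** Let $x:=H/(CK)$, $n:=\lceil\sqrt x\rceil$, and $p_0=1$. Equations (17) and (18) give $1/\nu_i\le1+H/(C(L+1))\le1+x/n$. Therefore,

$$1/\nu_i+j_i\le2+2\sqrt x\le4\max\{1,\sqrt x\}.$$

Since $H\ge2$, we have $n\le\lceil\sqrt H\rceil\le H$, and so $\gamma^n\ge(1-1/H)^H\ge1/4$. Equation (19) gives $v\ge(\varepsilon/16)\min\{H,\sqrt{CKH}\}$. By Eq. (20), the loss is at least $v/2$.

**The lower bound in Eq. (10).** Let $K=1$ and $n:=\lceil\sqrt{2H/C}\rceil$, and let $p$ be uniform. Then $\bar\ell=(n+3)/2$ and $j_i=n-i$. Equations (17) and (18) give

$$\frac1{\nu_i}\le1+\frac{2H(i+1)}{C\gamma^n\,n(n+3)}\le1+\gamma^{-n}(i+1).$$

Thus $1/\nu_i+j_i\le\gamma^{-n}(n+2)$. By Eqs. (19) and (20),

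$$\mathrm{Loss}(\pi^\dagger)\ge\varepsilon H\gamma^{2n}\frac{n+1}{(n+2)(n+3)}.$$

As $H/C\to\infty$, we have $n\sim\sqrt{2H/C}\to\infty$ and $\gamma^{2n}\ge1-2n/H\to1$. The right-hand side is therefore $(1+o(1))\varepsilon\sqrt{CH/2}$. □

## C Interpretation and Refinements

### C.1 Existence of a Self-Consistent Policy

The case $C=1$ of Corollary 1 is available in every finite MDP. For an earlier use of fixed-point arguments with policy-dependent sampling, see de Farias & Van Roy (2000).

**Proposition 1 (Self-consistent behavior).** *If $\mathcal S$ and $\mathcal A$ are finite, there are a policy $\pi_{\rm b}$ and a version of its replay kernel $\nu_\gamma$ such that $\pi_{\rm b}$ is greedy for the resulting $Q$. Every such policy has loss at most $\varepsilon\sqrt{(T-1)H}$.*

*Proof.* The pairs $(\pi,\nu)$ of a policy and a sub-probability kernel form a nonempty compact convex subset of a Euclidean space. By Eq. (11), the baseline $b=(I-G)^{-1}(R+Jb_{\rm V})$ is continuous in the behavior policy $\pi$. Equation (1) defines a $\gamma$-contraction that depends continuously on $(\pi,\nu)$, so its fixed point $Q_{\pi,\nu}$ is continuous. The discounted masses $\omega^\pi(s)$ and $\mu^\pi(s,m)$ of states and of state–index pairs are also continuous, being uniform limits of polynomials in $\pi$.

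Map $(\pi,\nu)$ to the set of pairs $(\pi',\nu')$ such that $\pi'$ is greedy for $Q_{\pi,\nu}$ and $\omega^\pi(s)\nu'(m\mid s)=\mu^\pi(s,m)$ for all nonterminal $s$ and all $m$. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem (1941), it has a fixed point, which is the required pair. The loss bound is Corollary 1(a) with $C=1$. □

### C.2 Combination with the Oracle Refinement

Let $Z^\pi:=\int\zeta\,d\omega^\pi$. Proposition 1 of Anonymous (2026) states that $\mathrm{Loss}(\pi^\dagger)\le Z^{\pi^\dagger}-\sup_{\pi\text{ optimal}}Z^\pi$. This expression involves the unknown increments themselves, and that work bounds $Z^{\pi^\dagger}$ by the right-hand side of Eq. (2). Equation (16) bounds $Z^{\pi^\dagger}$ directly. The same oracle term can therefore be subtracted from the bounds in Eqs. (6)–(8).

## D Entropy-Regularized Extension

Fix $\alpha>0$ and adopt the assumptions of Anonymous (2026, Appendix D). The action space has finite positive volume, policies have densities with $\sup_{s\ne s_\perp}\mathbb E_{\pi}|\log\pi(A\mid s)|<\infty$, and entropy terms vanish at $s_\perp$. Soft returns use the reward $R-\alpha\log\pi$, and $V^\star_\alpha$ is their optimal value. For nonterminal $s$, put

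$$V(s):=\sup_\pi\mathbb E_{a\sim\pi(\cdot\mid s)}\big[Q(s,a)-\alpha\log\pi(a\mid s)\big],$$

with $V(s_\perp):=0$, and let $\mathcal T^\star_\alpha Q:=R+\gamma PV$. Let $\mathcal H(s)$ be the expected discounted sum of $-\alpha\log\pi_{\rm b}$ under $\pi_{\rm b}$ from $s$. The soft baseline and soft gap are

$$b_\alpha:=b+\gamma P\mathcal H,\qquad\Gamma_\alpha:=b_{\rm V}+\mathcal H-V^\star_\alpha.$$

Proposition 2 of that work shows that Eq. (1), with $\mathcal T^\star_\alpha$ and $b_\alpha$, has a unique fixed point $Q$ and a soft-greedy policy $\pi^\dagger$.

**Proposition 2 (Soft performance-loss bounds).** *Equations (6)–(8) hold, under their respective conditions, for the soft loss of $\pi^\dagger$, with $\Gamma_\alpha$ replacing $\Gamma$ throughout, including in $\bar\Gamma$, $F_q$, and $\varepsilon$.*

*Proof.* Let $D:=b_\alpha-\mathcal T^\star_\alpha Q$, and define $Y$ and $\zeta$ as before. Since $\mathcal T^\star_\alpha$ is a monotone contraction, $V\ge V^\star_\alpha$. At nonterminal states, $V=\mathbb E_{\pi^\dagger}[R-\alpha\log\pi^\dagger+\zeta+\gamma PV]$. Iterating this identity bounds the soft loss by $\int\zeta\,d\omega^{\pi^\dagger}$.

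Equation (11) and the recursion $\mathcal H=\mathbb E_{\pi_{\rm b}}[-\alpha\log\pi_{\rm b}+\gamma P\mathcal H]$ give

$$b_\alpha=R+J(b_{\rm V}+\mathcal H)+G(b_\alpha-\alpha\log\pi_{\rm b}).$$

Using $V\ge V^\star_\alpha$ on $B(m)$ and $V\ge\mathbb E_{\pi_{\rm b}}[Q-\alpha\log\pi_{\rm b}]$ off $B(m)$, we obtain

$$\mathcal T^\star_\alpha Q\ge R+JV^\star_\alpha+G(Q-\alpha\log\pi_{\rm b}).$$

Subtracting gives $D\le J\Gamma_\alpha+G(D-\zeta)$, the analogue of Eq. (15). The remaining steps for the upper bounds in Appendices B.1–B.3 use only this inequality and the definition of $\zeta$. □

## E Sampled and Clipped Targets

The implementation of MB-I2L compares the target with a *sampled* bridge return, clips the increment, and discards bridges that end at $s_\perp$. Anonymous (2026, Appendix E.3) notes that these changes lie outside its theory. We cover all three for the unregularized backup when transitions and rewards are deterministic.

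Let the replay data follow any law on trajectories of the MDP, such as a mixture of past policies. Define $\omega_\beta$ and $N$ from this law as in Section 3.1, and assume that $\omega_\beta$ is finite. If time $t$ belongs to a bridge with a nonterminal endpoint at time $\sigma>t$, its sampled baseline is

$$\hat b_t:=\sum_{u=t}^{\sigma-1}\gamma^{u-t}R(S_u,A_u)+\gamma^{\sigma-t}b_{\rm V}(S_\sigma).$$

Disintegrate the $\beta^t$-weighted measure of the triples $(S_t,A_t,\hat b_t)$ at these times as $\omega_\beta(ds,da)\,\kappa(d\hat b\mid s,a)$. Here, $\kappa$ is a sub-probability kernel on a bounded interval, and we set it to zero at $s_\perp$. For a clipping threshold $c\in(0,\infty]$, the conditional mean of the sampled target is

$$\hat{\mathcal T}Q:=\mathcal T^\star Q+\int\min\big\{(\hat b-\mathcal T^\star Q)_+,\,c\big\}\,\kappa(d\hat b\mid\cdot).$$

**Proposition 3 (Loss under sampled, clipped targets).** *The operator $\hat{\mathcal T}$ has a unique bounded fixed point. Every greedy policy $\pi^\dagger$ of this fixed point with $\omega^{\pi^\dagger}\le C\omega_\beta$ satisfies Eq. (7).*

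*Proof.* Each map $x\mapsto x+\min\{(\hat b-x)_+,c\}$ is 1-Lipschitz, as is any mixture of these maps with the identity. Hence $\hat{\mathcal T}$ is a $\gamma$-contraction. Write its fixed point as $Q=\mathcal T^\star Q+\zeta$, and put $Y:=(\hat b-\mathcal T^\star Q)_+$. Then $0\le\zeta\le\int Y\,d\kappa$ and $\zeta(s_\perp,\cdot)=0$. Thus $V\ge V^\star$, and Lemma 1 applies.

Consider a bridge with a nonterminal endpoint at time $\sigma$, and write $Y_t$ and $\zeta_t$ for the values along it. By determinism, $(\mathcal T^\star Q)(S_t,A_t)=R(S_t,A_t)+\gamma V(S_{t+1})$. It follows that $Y_{\sigma-1}\le\gamma\Gamma_+(S_\sigma)$. For $t+1<\sigma$, the inequality $V(S_{t+1})\ge Q(S_{t+1},A_{t+1})$ gives

$$Y_t=\gamma\big(\hat b_{t+1}-V(S_{t+1})\big)_+\le\gamma(Y_{t+1}-\zeta_{t+1})_+.$$

Since $\gamma^q\le\beta$, we have $\beta^tY_t^q\le\beta^{t+1}(Y_{t+1}-\zeta_{t+1})_+^q$. The sum over this bridge therefore telescopes:

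$$\sum_t\beta^t\big[Y_t^q-(Y_t-\zeta_t)_+^q\big]\le\beta^{\sigma-1}Y_{\sigma-1}^q\le\gamma\beta^{\sigma-1}\varepsilon^q.$$

Summing over bridges, taking expectations, and using coverage gives

$$\iint\big[Y^q-(Y-\zeta)_+^q\big]\,d\kappa\,d\omega^{\pi^\dagger}\le CN\varepsilon^q.$$

Lemma 3 with $z=\zeta$, Lemma 1, and Eq. (5) complete the proof. □

## F Discussion and Limitations

Like Eq. (2), our bounds concern exact fixed points. They do not establish the convergence of a neural actor-critic or quantify the exploration benefit of optimism. Theorem 1 needs no additional assumption, but the square-root rate for the greedy policy uses a replay kernel and coverage. The gain in order disappears when $CN$ is comparable to $H$, and Theorem 2 shows that a loss of order $\varepsilon H$ can then occur.

The worst-case loss under replay is determined up to a universal constant for every $T\ge2$, but its exact leading constant is determined only for $T=2$. Corollary 2 changes the critic's input and enlarges the state space by a factor of at most $T+1$, which may slow learning. Finally, Proposition 3 does not cover sampled targets with stochastic transitions or entropy regularization, where the sample-wise maximum can add a bias unrelated to the mentor.
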